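# THE CRITICAL DIMENSION FOR STABLE LAGRANGE DUALITY IN ROBUST CONICAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the uncertainty models for which the Slater condition guarantees stable Lagrange duality in robust conical programming, whatever the nominal data. The setting is finite-dimensional, with a proper cone, a compact uncertainty set and a continuous cone-convex constraint. The guarantee holds if and only if the number of variables is smaller than a critical dimension, computed at each point from the set of values of the constraint. This applies to the Lagrange dual of the robust counterpart, and also to the optimistic dual when the constraint is concave in the uncertain parameter. For the real semidefinite cone, the critical dimension is always 2, a triangular number or infinite. We also compute it for ellipsoids ordered by the second-order cone, and for Euclidean balls ordered by any proper cone.

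*2020 Mathematics Subject Classification.* 90C17, 90C46, 90C22, 52A20.

*Key words and phrases.* Stable Lagrange duality, robust conical programming, Slater condition, exposed face.

## 1. Introduction

Let $X=\mathbb R^n$ and let $Y$ be a Euclidean space of dimension $m$, where $n,m\ge1$. Let $S\subseteq Y$ be a proper cone (closed, convex, pointed and with nonempty interior) with dual cone $S^\oplus$. Let $C\subseteq X$ be convex and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and convex. The constraint depends on a parameter $u$ in a nonempty compact set $\mathcal U$. We assume throughout that $(x,u)\mapsto g_u(x)\in Y$ is continuous and that each $g_u$ is $S$-convex, meaning that $\lambda g_u:=\langle\lambda,g_u(\cdot)\rangle$ is convex for each $\lambda\in S^\oplus$. The robust problem
$$(RP)\qquad \inf\{f(x):x\in C,\ g_u(x)\in-S\ \text{ for each }u\in\mathcal U\}$$
has the standard and the optimistic Lagrange duals
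$$(RLD)\qquad \sup_{\lambda\in S^\oplus}\inf_{x\in C}\sup_{u\in\mathcal U}\{f(x)+\lambda g_u(x)\},$$
$$(OLD)\qquad \sup_{\lambda\in S^\oplus}\sup_{u\in\mathcal U}\inf_{x\in C}\{f(x)+\lambda g_u(x)\}.$$
Their values satisfy
$$v(OLD)\le v(RLD)\le v(RP).\tag{1.1}$$
Duality, that is, equality of the primal and the dual value, is *stable* if it holds for all the objectives $f-\langle p,\cdot\rangle$, $p\in X$. It is *strong* if, in addition, the dual value is attained whenever it is finite. Two familiar hypotheses are the Slater condition,
$$\text{some }x_0\in C\cap\operatorname{dom}f\text{ satisfies }g_u(x_0)\in-\operatorname{int}S\text{ for each }u\in\mathcal U,\tag{1.2}$$
and concavity in the parameter,
$$\mathcal U\text{ is convex and }u\mapsto\lambda g_u(x)\text{ is concave for all }x\in X,\ \lambda\in S^\oplus.\tag{1.3}$$

Suppose that $S=\mathbb R^m_+$ and that each scalar constraint has its own independent parameter. Then (1.2) and (1.3) give strong duality with $(OLD)$; see Beck and Ben-Tal [6] and the developments in [15, 22]. This is known to fail for coupled uncertainty (cf. [12, Section 8]). For instance, $S=\mathbb R^2_+$, $\mathcal U=[0,1]$, $g_u(x)=(u-x_1,1-u-x_2)$ and $f(x)=x_1+x_2$ on $C=\mathbb R^2$ give $v(RP)=2$ and $v(RLD)=v(OLD)=1$.

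For general cones, duality has been characterized through epigraphs of conjugate functions [7, 17] and through $\varepsilon$-subdifferentials [8]. In particular, Fang, Li and Yao [11] introduced, in locally convex spaces, the function $g^\Diamond:=\inf_{\lambda\in S^\oplus,u\in\mathcal U}(\lambda g_u)^*$ and the constraint qualification
$$(CQ)\qquad \operatorname{epi}(f+\delta_A)^*=\operatorname{epi}\big((f+\delta_C)^*\,\Box\,g^\Diamond\big),$$
where $A$ is the feasible set of $(RP)$. They proved that $(CQ)$ implies both stable dualities and, under further hypotheses, is equivalent to them.

These characterizations concern one given instance. The theorem of Beck and Ben-Tal is of another kind: it concerns the way in which uncertainty enters, and holds for all nominal data. This suggests the following question.

*For which families $\{g_u\}$ does the Slater condition imply stable Lagrange duality for $\{g_u+a\}$, whatever the nominal $S$-convex mapping $a$, the objective $f$ and the set $C$?*

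Our aim is to answer it completely for $(RLD)$, and for $(OLD)$ under (1.3). We attach to each nonempty compact set $K\subseteq Y$ a number $\kappa(K)\in\{2,\dots,m,+\infty\}$. Theorem 4.3 shows that the families in question are exactly those satisfying
$$n<\kappa(K(x))\quad\text{for each }x\in X,\qquad\text{where }K(x):=\{g_u(x):u\in\mathcal U\}.$$
Thus only the individual sets $K(x)$ matter, and not the way in which the scenarios are matched at different points. The theorem has the following consequences.

- For the real semidefinite cone, $\kappa$ takes values in $\{2,3,6,10,15,\dots,+\infty\}$. Hence an additive uncertainty set for which the Slater condition suffices in 3 variables has the same property in 5, one that has it in 6 variables has it in 9, and so on.
- For real semidefinite programs in at least three variables with affine ellipsoidal uncertainty, the Slater condition suffices exactly when all perturbations are multiples of one positive semidefinite matrix.
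- For one second-order cone constraint with affine ellipsoidal uncertainty, it suffices exactly when a certain largest eigenvalue is, at each point, nonpositive or of multiplicity at least $n$.
- If $m\ge2$ and the coefficients of the constraint range over a Frobenius ball, it suffices exactly when $n$ is at most the codimension of the medial axis of $S$.

To our knowledge the criterion and these consequences are new. The elementary case $\kappa=+\infty$ means that one scenario is worst for all multipliers at once. An analogous simultaneous solvability property was used by Grand-Clément, Si and Wang [13] to characterize uncertainty sets of Markov decision processes. For finite $\kappa$ we use an extreme point argument going back to Dubins [9], which also underlies the rank bounds of Barvinok [5] and Pataki [19], together with a theorem of Asplund [3]. Low-dimensional faces play a related role for sets with convex projections [4].

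Section 2 collects the tools. The critical dimension is defined and computed in Section 3. Section 4 contains the duality theorem and its applications.

## 2. Notations and preliminary results

We follow the notation of [20]. The symbols $h^*$, $\partial h$, $\delta_Z$ and $\Box$ stand for the conjugate, the subdifferential, the indicator function and the infimal convolution. We write co and ri for the convex hull and the relative interior, $\dim Z$ for the dimension of the affine hull of $Z$, and $\mathbb B$ for a closed Euclidean unit ball. Cones contain the origin, and a convex set counts as an exposed face of itself. The support function of a compact set $K$ is $\sigma_K(\lambda):=\max_{k\in K}\langle\lambda,k\rangle$.

Fix $e\in\operatorname{int}S$. The set $B:=\{\lambda\in S^\oplus:\langle\lambda,e\rangle=1\}$ is a compact convex base of $S^\oplus$. Put
$$\phi_\lambda(x):=\max_{u\in\mathcal U}\lambda g_u(x)=\sigma_{K(x)}(\lambda),\qquad G:=\max_{\lambda\in B}\phi_\lambda,\qquad D:=\{x:G(x)\le0\}.$$
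The function $\phi_\lambda(x)$ is jointly continuous, convex in $x$ and sublinear in $\lambda\in S^\oplus$. Moreover, $A=C\cap D$, and the point $x_0$ in (1.2) satisfies $G(x_0)<0$.

The first two lemmas are from [3] and [14, Theorem VI.4.4.2], respectively.

**Lemma 2.1.** *Let $Q$ be a compact convex subset of a Euclidean space. Each point of a face of $Q$ of dimension at most $d$ is a limit of points lying in exposed faces of $Q$ of dimension at most $d$.*

**Lemma 2.2.** *Let $T$ be a compact metric space and let $h_t(z)$ be real-valued, jointly continuous, and convex in the Euclidean variable $z$. Then $\partial(\max_{t\in T}h_t)(z)$ is the convex hull of the union of the sets $\partial h_t(z)$ over the maximizing indices $t$.*

We need a version of Lemma 2.1 for functions.

**Lemma 2.3.** *Let $\Phi$ be a finite convex function on a Euclidean space $Z$, and let $\zeta$ lie in a face of $\partial\Phi(z)$ of dimension at most $d$. Then there are $(z_i,\zeta_i)\to(z,\zeta)$ with $\zeta_i\in\partial\Phi(z_i)$ and $\dim\partial\Phi(z_i)\le d$.*

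*Proof.* We may assume that $d<\dim Z$. The convex function $\Psi:=(\Phi+\frac12\|\cdot\|^2)^*$ is finite, coercive and continuously differentiable, and
$$\nabla\Psi(w')=z'\iff w'\in z'+\partial\Phi(z').$$
Hence the tangent hyperplane at $(w',\Psi(w'))$ meets $\operatorname{epi}\Psi$ in an affine copy of $\partial\Phi(\nabla\Psi(w'))$.

Put $w:=z+\zeta$, take $R>\Psi(w)$, and let $Q:=\{(w',t):\Psi(w')\le t\le R\}$. The point $(w,\Psi(w))$ lies in a face of $Q$ of dimension at most $d$. By Lemma 2.1, it is a limit of points $(w_i,t_i)$ in exposed faces of dimension at most $d$. For large $i$ we have $t_i<R$. Then $t_i=\Psi(w_i)$, and the only hyperplane supporting $Q$ at this point is the tangent one. Its intersections with $Q$ and with $\operatorname{epi}\Psi$ agree near the point, so they have the same dimension. Thus $z_i:=\nabla\Psi(w_i)$ and $\zeta_i:=w_i-z_i$ have the required properties. □

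## 3. Critical dimension for robust conical programming

Let $K\subseteq Y$ be nonempty and compact. A point $y$ is an *upper bound* of $K$ if $y-K\subseteq S$, or equivalently, if $\sigma_K\le\langle\cdot,y\rangle$ on $S^\oplus$. An upper bound belonging to $K$ is a *greatest element*. The *contact cone* of an upper bound $y$ is the closed cone
$$M_K(y):=\{\lambda\in S^\oplus:\sigma_K(\lambda)=\langle\lambda,y\rangle\}=\bigcup_{k\in K}\big(S^\oplus\cap(y-k)^\perp\big).\tag{3.1}$$

**Definition 3.1.** The *critical dimension* of $K$ is
$$\kappa(K):=\min\{\dim M_K(y):y\text{ is an upper bound of }K\text{ and }M_K(y)\text{ is not convex}\},$$
with $\min\emptyset=+\infty$.

Clearly $\kappa(K)\ge2$, and $\kappa$ is unchanged by translations and positive dilations of $K$. For a face $F$ of $S^\oplus$, we call $k\in K$ a *worst element on $F$* if $\sigma_K=\langle\cdot,k\rangle$ on $F$.

**Proposition 3.2.** *Let $F$ be a face of $S^\oplus$.*

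(i) *Each convex contact cone of $K$ is a face of $S^\oplus$.*

(ii) *If $\dim F<\kappa(K)$, then $K$ has a worst element on $F$.*

(iii) *If $\dim F=\kappa(K)$, then $\sigma_K$ agrees with one linear functional on all extreme rays of $F$.*

*Proof.* (i) A relative interior point of the contact cone lies in one of the faces in (3.1). That face then contains the whole cone, and so equals it.

For (ii) and (iii), assume $F\ne\{0\}$ and write $\sigma:=\sigma_K$, $\kappa:=\kappa(K)$. Take $t_0<\min_B\sigma$ and put
$$T:=\{(\lambda,t):\lambda\in B,\ t_0\le t\le\sigma(\lambda)\},\qquad Q:=\operatorname{co}T.$$
Both sets are compact, and $Q=\{(\lambda,t):\lambda\in B,\ t_0\le t\le\hat\sigma(\lambda)\}$ for a concave function $\hat\sigma\ge\sigma$. We first show that
$$\text{each face of }Q\text{ of dimension at most }d\text{ lies in }T,\text{ provided that }d\le\kappa-2.\tag{3.2}$$
This is clear for $d=0$, and we use induction on $d$. By Lemma 2.1 and the closedness of $T$, it is enough to treat an exposed face $Q'$ of dimension at most $d$. Let $Q'$ be the set of maximizers of $\alpha t-\langle\lambda,y\rangle$ over $Q$. There are three cases.

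- If $\alpha<0$, then $Q'\subseteq B\times\{t_0\}\subseteq T$.
- If $\alpha>0$, we may rescale and add a multiple of $e$ to $y$ so that $\alpha=1$ and the maximum is $0$. Then $y$ is an upper bound of $K$, and $Q'$ is the graph of $\langle\cdot,y\rangle$ over $\operatorname{co}(B\cap M_K(y))$. Since $\dim M_K(y)\le d+1<\kappa$, the cone $M_K(y)$ is convex. Hence $Q'\subseteq T$.
- If $\alpha=0$, then $Q'=Q\cap(B'\times\mathbb R)$ for a face $B'$ of $B$. For each $\lambda\in B'$, the point $(\lambda,\hat\sigma(\lambda))$ is on the relative boundary of $Q'$, and so belongs to $T$ by induction. Thus $\hat\sigma=\sigma$ on $B'$ and $Q'\subseteq T$.

This proves (3.2). Next, we observe that
$$\text{if }\hat\sigma(\lambda)=\sigma(\lambda)\text{ for some }\lambda\in\operatorname{ri}(F\cap B),\text{ then }K\text{ has a worst element on }F.\tag{3.3}$$
Indeed, choose $k\in K$ with $\langle\lambda,k\rangle=\sigma(\lambda)$. The concave function $\hat\sigma-\langle\cdot,k\rangle$ is nonnegative on $F\cap B$ and vanishes at a relative interior point. So it vanishes on $F\cap B$, and the same is true of $\sigma-\langle\cdot,k\rangle$.

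Now fix $\lambda\in\operatorname{ri}(F\cap B)$, and let $Q'$ be the smallest face of $Q$ containing $(\lambda,\hat\sigma(\lambda))$. It is a proper face of $Q\cap(F\times\mathbb R)$, so $\dim Q'\le\dim F-1$.

(ii) Here $\dim Q'\le\kappa-2$, and the assertion follows from (3.2) and (3.3).

(iii) By (3.3), we may assume that $\hat\sigma>\sigma$ on $\operatorname{ri}(F\cap B)$. Then (3.2) forces $\dim Q'=\kappa-1=\dim(F\cap B)$. The nonnegative concave function $(\lambda',t)\mapsto\hat\sigma(\lambda')-t$ vanishes at a relative interior point of $Q'$, and hence on $Q'$. Thus $Q'$ is the graph of an affine function over a compact convex set $B'\subseteq F\cap B$ of dimension $\kappa-1$.

By (3.2), this affine function equals both $\hat\sigma$ and $\sigma$ on the relative boundary of $B'$. That boundary therefore misses $\operatorname{ri}(F\cap B)$, and connectedness gives $B'=F\cap B$. Since $\dim(F\cap B)\ge1$, the extreme points of $F\cap B$ lie on its relative boundary. The assertion follows by homogeneity. □

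**Proposition 3.3.** (i) *We have $\kappa(K)=+\infty$ if $K$ has a greatest element, and $\kappa(K)\le m$ otherwise.*

(ii) *Suppose that $\sigma_K=\langle\cdot,P\rangle$ on the extreme rays of $S^\oplus$ for some $P\in Y$. Then $\kappa(K)$ is the least dimension of a face of $S^\oplus$ on which $K$ has no worst element.*

*Proof.* (i) If $k$ is a greatest element, each $M_K(y)=S^\oplus\cap(y-k)^\perp$ is convex. If $\kappa(K)>m$, Proposition 3.2(ii) with $F=S^\oplus$ gives a greatest element.

(ii) Denote the least dimension by $\beta$, with $\beta=+\infty$ if there is no such face. Proposition 3.2(ii) gives $\kappa(K)\le\beta$. By sublinearity, $\sigma_K\le\langle\cdot,P\rangle$ on $S^\oplus$. If $y$ is an upper bound of $K$, then $y-P\in S$. The cone $M_K(y)$ is contained in the face $F:=S^\oplus\cap(y-P)^\perp$ and contains its extreme rays, so $\dim M_K(y)=\dim F$. If this dimension is less than $\beta$, then $\sigma_K$ is linear on $F$, and hence $M_K(y)=F$ is convex. Thus $\kappa(K)\ge\beta$. □

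Let $\mathbb S^r$ be the space of real symmetric $r\times r$ matrices with the trace inner product, and let $\mathbb S^r_+$ be its positive semidefinite cone. We always take $r\ge2$.

**Theorem 3.4.** *Let $S=\mathbb S^r_+$, and put $q_K(v):=\max_{U\in K}v^\top Uv$ for $v\in\mathbb R^r$.*

(i) *If $q_K$ is not a quadratic form, then $\kappa(K)=2$.*

(ii) *Suppose that $q_K(v)=v^\top Pv$ with $P\in\mathbb S^r$. Let $s\in\{1,\dots,r\}$ be the largest integer such that each $s$-dimensional subspace of $\mathbb R^r$ lies in $\ker(P-U)$ for some $U\in K$. Then $\kappa(K)=(s+1)(s+2)/2$ if $s<r$, and $\kappa(K)=+\infty$ if $s=r$.*

*Proof.* The faces of $S^\oplus=\mathbb S^r_+$ are the cones $F_V$ generated by $\{vv^\top:v\in V\}$, where $V$ is a subspace. If $\dim V=j$, then $\dim F_V=j(j+1)/2$.

(i) Suppose that $\kappa(K)\ge3$. By Proposition 3.2(ii) and (iii), $q_K$ is a quadratic form on each plane. It therefore satisfies the parallelogram identity on $\mathbb R^r$. Being continuous, it is a quadratic form, by the argument of Jordan and von Neumann [16].

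(ii) We have $P-U\succeq0$ for each $U\in K$. Thus $U$ is a worst element on $F_V$ exactly when $V\subseteq\ker(P-U)$. Proposition 3.3(ii) now gives the formula. □

**Example 3.5.** All these values occur. The segment with endpoints $\pm\operatorname{diag}(1,-1,0,\dots,0)$ has $\kappa=2$. For $1\le s<r$, the set
$$K_s:=\{U\in\mathbb S^r:0\preceq U\preceq I,\ \operatorname{tr}U=s\}$$
has $P=I$. It contains all orthogonal projections of rank $s$, and $\dim\ker(I-U)\le s$ for each $U\in K_s$. Hence $\kappa(K_s)=(s+1)(s+2)/2$.

We turn to ellipsoids. For $m\ge2$, let $\mathcal L^m:=\{y\in\mathbb R^m:y_1\ge\|(y_2,\dots,y_m)\|\}$ be the second-order cone, and let $J:=\operatorname{diag}(-1,1,\dots,1)$.

**Proposition 3.6.** *Let $K=E\mathbb B$, where $E:\mathbb R^l\to Y$ is linear.*

(i) *We have $\kappa(K)=+\infty$ if and only if the range of $E$ lies in $S\cup(-S)$. In this case the range has dimension at most one.*

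(ii) *If $S=\mathbb S^r_+$, then $\kappa(K)\in\{2,3,+\infty\}$.*

(iii) *Let $S=\mathcal L^m$, and let the largest eigenvalue $\tau$ of $E^\top JE$ have multiplicity $\nu$. Then $\kappa(K)=+\infty$ if $\tau\le0$, and $\kappa(K)=\nu+1$ if $\tau>0$.*

*Proof.* (i) A subspace contained in $S\cup(-S)$ has dimension at most one, because a punctured plane is connected and $S$ is closed and pointed. If the range of $E$ is such a subspace, then $K=[-k,k]$ with $k\in S$, and $k$ is a greatest element.

Conversely, let $Ew$ with $w\in\mathbb B$ be a greatest element. Then $Ew\in S$, and $\|E^*\lambda\|=\langle E^*\lambda,w\rangle$ for each $\lambda\in S^\oplus$. Since $S^\oplus$ spans $Y$, the range of $E^*$ lies in $\mathbb Rw$. So the range of $E$ is $\mathbb R\,Ew$. Proposition 3.3(i) completes the proof of (i).

(ii) Suppose that $\kappa(K)>3$. By Proposition 3.2(ii), the restrictions of the quadratic forms in $K$ to any plane form an ellipsoid in $\mathbb S^2$ with a greatest element. By (i), each matrix in the range of $E$ is semidefinite on each plane, and hence semidefinite. Applying (i) again gives $\kappa(K)=+\infty$.

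(iii) By (i), $\kappa(K)=+\infty$ exactly when $\tau\le0$. Let $\tau>0$, and let $y$ be any upper bound for which $M_K(y)$ is not convex. Since $K$ has no greatest element, $y-Ew\in S\setminus\{0\}$ for each $w\in\mathbb B$. Thus
$$h(w):=(y-Ew)^\top J(y-Ew)\le0\quad\text{on }\mathbb B.$$
By (3.1), $M_K(y)$ is the union of the rays through the points $-J(y-Ew)$ with $w\in W:=\{w\in\mathbb B:h(w)=0\}$. In particular, $W$ has at least two points.

Fix $\bar w\in W$ and put $N:=E^\top JE$. The optimality conditions for maximizing a quadratic function over a ball [18] give $\theta\ge0$ with $\theta I-N\succeq0$, $\nabla h(\bar w)=2\theta\bar w$ and $\theta(1-\|\bar w\|^2)=0$. Therefore $\theta\ge\tau>0$ and
$$h(w)=-(w-\bar w)^\top(\theta I-N)(w-\bar w)-\theta(1-\|w\|^2).$$
So $W$ is the intersection of the unit sphere with $\bar w+\ker(\theta I-N)$. As $W$ is not a single point, $\theta=\tau$, and the affine hull of $W$ is $\bar w+V$ with $V:=\ker(\tau I-N)$.

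For $z\in V\setminus\{0\}$ we have $(Ez)^\top JEz>0$. Hence $E$ is injective on $V$. Moreover, the nonzero vector $y-E\bar w$ is not in $EV$, because $h(\bar w)=0$. It follows that $\dim M_K(y)=\dim V+1=\nu+1$. □

The *medial axis* $\operatorname{Med}(S)$ is the set of points of $\operatorname{int}S$ having more than one nearest point on the boundary of $S$. We write $\dim_H$ for Hausdorff dimension. The lower estimate in the next proof is a standard argument on the propagation of singularities (cf. [1]).

**Proposition 3.7.** *If $m\ge2$, the unit ball of $Y$ satisfies $\kappa(\mathbb B)=m+1-\dim_H\operatorname{Med}(S)$.*

*Proof.* Let $\rho(y):=\min\{\langle\lambda,y\rangle:\lambda\in S^\oplus,\ \|\lambda\|=1\}$, and let $\Pi(y)$ be the set of minimizers. For $y\in\operatorname{int}S$, the nearest boundary points are the points $y-\rho(y)\lambda$ with $\lambda\in\Pi(y)$. The function $\rho$ is concave, with superdifferential $\operatorname{co}\Pi(y)$ by Lemma 2.2.

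The upper bounds of $\mathbb B$ with a nonzero contact cone are the points with $\rho(y)=1$. For these, $M_{\mathbb B}(y)=\mathbb R_+\Pi(y)$ has dimension $1+\dim\Pi(y)$, and it is convex exactly when $\Pi(y)$ is a single point. By homogeneity,
$$\kappa(\mathbb B)=1+j,\qquad j:=\min_{y\in\operatorname{Med}(S)}\dim\Pi(y),$$
and this number is finite by Proposition 3.6(i). The points at which a convex function on $\mathbb R^m$ has a subdifferential of dimension at least $j$ form a set of Hausdorff dimension at most $m-j$ [2]. Hence $\dim_H\operatorname{Med}(S)\le m-j$.

For the reverse inequality, take $y\in\operatorname{Med}(S)$ with $\dim\Pi(y)=j$, and take $c\in\operatorname{ri}\operatorname{co}\Pi(y)$. Then $\|c\|<1$. Let $V$ be the span of $\Pi(y)-c$. The concave function $v\mapsto\rho(y+v)-\langle c,v\rangle$ has a strict maximum over $V$ at $0$. So, for small $w\in V^\perp$, the function $v\mapsto\rho(y+w+v)-\langle c,v\rangle$ has a maximizer $v_w\in V$, and $v_w\to0$ as $w\to0$.

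By optimality there is $c_w\in\operatorname{co}\Pi(y+w+v_w)$ with $c_w-c\in V^\perp$. Each cluster point of $c_w$ as $w\to0$ also lies in $\operatorname{co}\Pi(y)\subseteq c+V$, so $c_w\to c$. Thus $\|c_w\|<1$ for small $w$, which implies $y+w+v_w\in\operatorname{Med}(S)$. The projection of $\operatorname{Med}(S)$ onto $V^\perp$ therefore has nonempty interior, and $\dim_H\operatorname{Med}(S)\ge m-j$. □

## 4. Stable Lagrange duality under the Slater condition

A *nominal datum* is a triple $(a,f,C)$, where $a:X\to Y$ is $S$-convex, $f$ is proper and convex, and $C$ is convex. Such a mapping $a$ is continuous, since $S^\oplus$ spans $Y$. The problems associated with the datum are $(RP)$, $(RLD)$ and $(OLD)$ with $g_u+a$ in place of $g_u$. The datum is *strictly feasible* if (1.2) holds for $g_u+a$.

**Definition 4.1.** The Slater condition is *sufficient* for the family $\{g_u\}$ if stable strong Lagrange duality holds between $(RP)$ and $(RLD)$ for every strictly feasible nominal datum.

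The key step is a minimax equality for the function $\phi_\lambda(x)$, which is convex in both variables.

**Proposition 4.2.** *Let $H\subseteq X$ be an affine subspace of dimension $d$, and suppose that $d+1<\kappa(K(x))$ for each $x\in H$. Then there is $\mu\in B$ such that $\inf_H\phi_\mu=\inf_HG$.*

*Proof.* We may assume that $d\ge1$ and that $v:=\inf_HG$ is finite. Identify $H$ with $\mathbb R^d$, fix $\varepsilon>0$, and put
$$\phi^\varepsilon_\lambda(x):=\phi_\lambda(x)+\varepsilon\|x\|^2,\qquad \Phi(x,y):=\max_{\lambda\in B}\{\phi^\varepsilon_\lambda(x)+\langle\lambda,y\rangle\}\quad\text{on }H\times Y.$$
Let $I(x,y)$ be the set of maximizers. By Lemma 2.2,
$$\partial\Phi(x,y)=\operatorname{co}\{(\xi,\lambda):\lambda\in I(x,y),\ \xi\in\partial\phi^\varepsilon_\lambda(x)\}.\tag{4.1}$$

The coercive function $\Phi(\cdot,0)$ has a minimizer $\bar x$. Lemma 2.2, applied to this function, shows that the compact convex set $\partial\Phi(\bar x,0)\cap(\{0\}\times Y)$ is nonempty. Let $(0,\mu_\varepsilon)$ be an extreme point of it; note that $\mu_\varepsilon\in B$. The smallest face of $\partial\Phi(\bar x,0)$ containing this point has dimension at most $d$. Otherwise that face would contain a segment parallel to $\{0\}\times Y$ and centered at the point. By Lemma 2.3, there are
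$$(x_i,y_i)\to(\bar x,0),\qquad (\xi_i,\lambda_i)\to(0,\mu_\varepsilon),$$
with $(\xi_i,\lambda_i)\in\partial\Phi(x_i,y_i)$ and $\dim\partial\Phi(x_i,y_i)\le d$.

Fix $i$. The point $y_i':=(\Phi(x_i,y_i)-\varepsilon\|x_i\|^2)e-y_i$ is an upper bound of $K(x_i)$. Its contact cone $F_i$ satisfies $F_i\cap B=I(x_i,y_i)$. By (4.1), $\dim I(x_i,y_i)\le d$, and so $\dim F_i\le d+1<\kappa(K(x_i))$. Therefore $F_i$ is convex, and it is a face of $S^\oplus$ by Proposition 3.2(i).

Now apply Proposition 3.2(ii) to this face and to $K(x)$, for an arbitrary $x\in H$. It shows that $\lambda\mapsto\phi^\varepsilon_\lambda(x)$ is affine on $I(x_i,y_i)$. Write $(\xi_i,\lambda_i)=\sum_jt_j(\xi^j,\lambda^j)$ as a convex combination according to (4.1). Then, for each $x\in H$,
$$\phi^\varepsilon_{\lambda_i}(x)+\langle\lambda_i,y_i\rangle=\sum_jt_j\big(\phi^\varepsilon_{\lambda^j}(x)+\langle\lambda^j,y_i\rangle\big)\ge\Phi(x_i,y_i)+\langle\xi_i,x-x_i\rangle.$$
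Letting $i\to\infty$ gives
$$\phi_{\mu_\varepsilon}(x)+\varepsilon\|x\|^2\ge\Phi(\bar x,0)\ge v\quad\text{for each }x\in H.$$
Any cluster point $\mu$ of $\mu_\varepsilon$ as $\varepsilon\downarrow0$ satisfies $\inf_H\phi_\mu\ge v$. Equality holds because $\phi_\mu\le G$. □

We can now answer the question of Section 1.

**Theorem 4.3.** *The following statements are equivalent.*

(i) *$n<\kappa(K(x))$ for each $x\in X$.*

(ii) *The Slater condition is sufficient for $\{g_u\}$.*

(iii) *$v(RP)=v(RLD)$ for every strictly feasible nominal datum with $a$ affine, $f$ linear and $C=X$.*

*If (1.3) holds, they are also equivalent to the following statement.*

(iv) *For every strictly feasible nominal datum, $(CQ)$ holds and stable strong Lagrange duality holds between $(RP)$ and $(OLD)$.*

*Proof.* (i)⇒(ii). Adding $a$ only translates each set $K(x)$, so we may assume that $a=0$. Let $x_0$ be as in (1.2). We claim that
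$$\text{if }\ell\text{ is affine and }\ell\le0\text{ on }D,\text{ then }\ell\le\phi_\lambda\text{ on }X\text{ for some }\lambda\in S^\oplus.\tag{4.2}$$
If $\ell$ is constant, take $\lambda=0$. Otherwise $\ell<0$ on the open set $\{G<0\}$. Hence $\ell(x_0)<0$, and $G\ge0$ on the hyperplane $H:=\{\ell=0\}$. Since $\dim H+1=n$, Proposition 4.2 gives $\mu\in B$ with $\phi_\mu\ge0$ on $H$.

The convex function $t\mapsto\inf\{\phi_\mu(x):\ell(x)=t\}$ is nowhere $+\infty$ and is nonnegative at $0$. It is therefore finite and has a subgradient $\alpha$ at $0$. This gives $\phi_\mu\ge\alpha\ell$ on $X$. Evaluating at $x_0$ shows that $\alpha>0$, and $\lambda:=\mu/\alpha$ proves (4.2).

As $x_0\in\operatorname{int}D\cap\operatorname{dom}(f+\delta_C)$, we have by [20, Theorem 16.4]
$$(f+\delta_A)^*=(f+\delta_C)^*\,\Box\,\delta_D^*,\tag{4.3}$$
and the infimum defining the convolution is attained. Let $p\in X$. By (1.1), we need only consider the case where $v:=\inf_A(f-\langle p,\cdot\rangle)$ is finite. Then (4.3) yields $\xi\in\operatorname{dom}\delta_D^*$ such that, with $\ell:=\langle\xi,\cdot\rangle-\delta_D^*(\xi)$,
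$$v=\inf_{x\in C}\{f(x)-\langle p,x\rangle+\ell(x)\}.\tag{4.4}$$
Since $\ell\le0$ on $D$, the multiplier given by (4.2) has dual value at least $v$. Together with (1.1), this proves (ii).

(i)⇒(iv) under (1.3). Again take $a=0$. For $\ell$ and $\lambda$ as in (4.2), Sion's minimax theorem [21] gives
$$\max_{u\in\mathcal U}\inf_{x\in X}\{\lambda g_u(x)-\ell(x)\}=\inf_{x\in X}\{\phi_\lambda(x)-\ell(x)\}\ge0.$$
So $\ell\le\lambda g_u$ for a single $u\in\mathcal U$. By (4.4), this gives stable strong duality with $(OLD)$. It also gives $g^\Diamond\le\delta_D^*$, and the reverse inequality follows from $\lambda g_u\le\delta_D$. Hence (4.3) implies $(CQ)$.

The implication (ii)⇒(iii) is trivial, and (iv)⇒(iii) follows from (1.1).

(iii)⇒(i). Suppose that (i) fails. Then some $K(\bar x)$ has an upper bound $\bar y$ whose contact cone $M$ is not convex and has dimension at most $n$. Choose $\lambda_1,\lambda_2\in M$ with $\mu:=\lambda_1+\lambda_2\notin M$, and choose $\xi_j\in\partial\phi_{\lambda_j}(\bar x)$ for $j=1,2$.

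The functional $\langle\cdot,e\rangle$ is nonzero on $\operatorname{span}M$. So $e$ belongs to a family of at most $n$ vectors of $Y$ that separate the points of $\operatorname{span}M$. Let $L:X\to Y$ be a linear mapping whose range is spanned by these vectors. Then there are $z\in X$ and $c_1>0$ such that
$$Lz=-e,\qquad \|L^*\eta\|\ge c_1\|\eta\|\quad\text{for each }\eta\in\operatorname{span}M.$$
For $t>0$, consider the datum with $C=X$ and
$$a(x):=tL(x-\bar x)-\bar y,\qquad f:=-\langle p,\cdot\rangle,\qquad p:=tL^*\mu+\xi_1+\xi_2.$$
Put $\psi_\lambda:=\phi_\lambda+\langle\lambda,a(\cdot)\rangle$. For $\lambda\in S^\oplus$ we have $\psi_\lambda(\bar x)\le0$, with equality exactly when $\lambda\in M$. Thus $\bar x$ is feasible. It is optimal, because each feasible $x$ satisfies
$$0\ge\psi_{\lambda_1}(x)+\psi_{\lambda_2}(x)\ge\langle p,x-\bar x\rangle.$$
For all large $t$, the point $x_t:=\bar x+z/t$ satisfies
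$$\psi_\lambda(x_t)\le\phi_\lambda(x_t)-\phi_\lambda(\bar x)-1\le-\tfrac12\quad\text{for each }\lambda\in B.$$
So the datum is strictly feasible, and (iii) gives $v(RLD)=f(\bar x)$.

The dual objective is upper semicontinuous and is bounded above by $f(x_t)-\frac12\langle\lambda,e\rangle$. It therefore attains its supremum at some $\lambda\in S^\oplus$. Then $f+\psi_\lambda\ge f(\bar x)$ on $X$, which implies
$$\lambda\in M,\qquad p-tL^*\lambda\in\partial\phi_\lambda(\bar x).$$
The mappings $g_u$ are uniformly bounded near $\bar x$. Hence there is $c_2$, independent of $t$ and $\lambda$, such that each element of $\partial\phi_\lambda(\bar x)$ has norm at most $c_2\|\lambda\|$. Consequently
$$tc_1\|\mu-\lambda\|\le\|\xi_1+\xi_2\|+c_2\|\mu\|+c_2\|\mu-\lambda\|.$$
Since $\|\mu-\lambda\|\ge\operatorname{dist}(\mu,M)>0$, this is impossible for large $t$. The proof is complete. □

**Remark 4.4.** (a) When (i) fails, the proof produces a strictly feasible and solvable problem with a linear objective that has a gap to both duals. Other nominal data may still have no gap.

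(b) Hypothesis (1.3) cannot simply be dropped from (iv). Take $S=\mathbb R_+$, $\mathcal U=\{-1,1\}$, $g_u(x)=ux_1-x_2$ and $f(x)=x_2$ on $C=\mathbb R^2$. Then (i) and (1.2) hold, but $v(RP)=0$ and $v(OLD)=-\infty$.

Theorem 4.3 and Proposition 3.3 give the next corollary. For its last part, note that the hypothesis of Proposition 3.3(ii) always holds for the orthant.

**Corollary 4.5.** (i) *If $n=1$, the Slater condition is sufficient for every family.*

(ii) *If $n\ge m$, it is sufficient if and only if each $K(x)$ has a greatest element.*

(iii) *If $S=\mathbb R^m_+$, it is sufficient if and only if, at each $x$, any $\min\{n,m\}$ components of $g_u(x)$ attain their maxima over $\mathcal U$ at a common parameter.*

For constraint-wise uncertainty, each $K(x)$ is a product of subsets of $\mathbb R$ and so has a greatest element. This accounts for the absence of a restriction on $n$ in [6].

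For semidefinite constraints, Theorems 3.4 and 4.3 give the following description.

**Corollary 4.6.** *Let $S=\mathbb S^r_+$ and $n\ge2$. Let $s\le r$ be the largest integer with $s(s+1)/2\le n$. The Slater condition is sufficient for $\{g_u\}$ if and only if, for each $x$, there is $P(x)\in\mathbb S^r$ such that*

(a) *$g_u(x)\preceq P(x)$ for each $u\in\mathcal U$;*

(b) *each $s$-dimensional subspace of $\mathbb R^r$ lies in $\ker(P(x)-g_u(x))$ for some $u\in\mathcal U$.*

*In particular, let $g_u(x)=u$ with $\mathcal U\subseteq\mathbb S^r$, and let $j\ge2$. If the Slater condition is sufficient in $j(j+1)/2$ variables, then it is sufficient in $j(j+3)/2$ variables.*

**Remark 4.7.** Take $g_u(x)=u\in K_s$, with $K_s$ as in Example 3.5. The robust constraint is $a(x)+I\preceq0$, and $\sigma_{K_s}(\lambda)=\operatorname{tr}\lambda$ exactly when $\lambda\succeq0$ has rank at most $s$. For this family, Theorem 4.3 yields an optimal multiplier of rank at most $s$ in each strictly feasible problem of finite value with $n<(s+1)(s+2)/2$. This is the known bound of Barvinok and Pataki [5, 19]. Corollary 4.6 shows that, apart from the value 2, the thresholds of this special family are the only finite ones that any semidefinite uncertainty model can have.

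We conclude with affine ellipsoidal uncertainty, where
$$g_u(x)=E(x)u,\qquad u\in\mathcal U=\mathbb B\subseteq\mathbb R^l,\tag{4.5}$$
and the linear mapping $E(x):\mathbb R^l\to Y$ depends affinely on $x$. Here (1.3) holds, so the following criteria govern both duals as well as $(CQ)$.

**Theorem 4.8.** *Let $\{g_u\}$ be given by (4.5).*

(i) *Let $S=\mathbb S^r_+$ and $n\ge3$. The Slater condition is sufficient if and only if $E(x)u=\beta(x,u)P$ for a fixed $P\succeq0$ and a real-valued function $\beta$.*

(ii) *Let $S=\mathcal L^m$. It is sufficient if and only if, for each $x$, the largest eigenvalue of $E(x)^\top JE(x)$ is nonpositive or has multiplicity at least $n$.*

(iii) *Let $S$ be any proper cone with $m\ge2$. Let $g_u(x)=\gamma\,u(x,1)$, where $\gamma>0$ and $u$ ranges over the linear mappings $\mathbb R^{n+1}\to Y$ of Frobenius norm at most one. The Slater condition is sufficient if and only if*
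$$n+\dim_H\operatorname{Med}(S)\le m.$$

*Proof.* Assertion (ii) follows from Theorem 4.3 and Proposition 3.6(iii). In (iii), each $K(x)$ is a Euclidean ball of positive radius, so Theorem 4.3 and Proposition 3.7 apply.

For (i), Theorem 4.3 and Proposition 3.6(i), (ii) show that sufficiency is equivalent to
$$E(x)u\in S\cup(-S)\quad\text{for all }x\in X,\ u\in\mathbb R^l.\tag{4.6}$$
The stated form of $E$ implies (4.6). Conversely, suppose that (4.6) holds. An affine subspace contained in $S\cup(-S)$ either contains $0$, and then has dimension at most one, or lies in one of the cones $\pm S$ by connectedness, and then is a point. Hence two values of $(x,u)\mapsto E(x)u$ are linearly dependent whenever they share the same $x$ or the same $u$.

Suppose that $E(x)u$ and $E(x')u'$ were linearly independent. Each of $E(x)u'$ and $E(x')u$ would be a multiple of both, and hence zero. Then $E(x)(u+u')$ and $E(x')(u+u')$ would be independent, a contradiction. So all the values lie on one line through the origin. By (4.6), they are multiples of one positive semidefinite matrix. □

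As an illustration of (ii), consider the robust least squares problem of El Ghaoui and Lebret [10],
$$\inf_{t,z}\big\{t:\|(A_0+\Delta)z-(b_0+\delta)\|\le t\ \text{ whenever }\|(\Delta,\delta)\|_F\le\gamma\big\},$$
where $A_0\in\mathbb R^{k\times d}$ and $\gamma>0$. Here $n=d+1$, and the Slater condition holds. The largest eigenvalue in (ii) is $\gamma^2(1+\|z\|^2)$, with multiplicity $k$. No set $K(x)$ has a greatest element. Nevertheless, $(CQ)$ and both stable strong dualities hold whenever $k>d$, and they persist for any convex objective and convex side constraint satisfying (1.2).
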